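# On the Minimum Monitoring Overhead of a Repeated Epidemic Dissemination Game with a Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider eager-push epidemic dissemination among $n$ nodes, with fanout $1\le f\le n-2$. A trusted source, which also acts as a mediator, introduces $\nu$ unforgeable events per stage. The other nodes are rational, do not collude, and discount the future by $\delta$. We ask how much extra traffic, the mediator's included, is needed for them to run the protocol in equilibrium. The mechanism of Vilaça and Rodrigues uses $\Theta(\sqrt\nu\log\nu)$ bits of reports per stage. For a fixed network, protocol and benefit-to-cost ratio, and for $\delta\ge1/2$, we prove that every Nash Equilibrium that runs the protocol needs a discounted average of $\Omega((1-\delta)^{3/2}/\sqrt\nu)$ extra bits per stage. If the protocol has positive utility and $\delta$ exceeds a constant, we construct Sequential Equilibria that attain this bound. They do so up to a factor $\log^2(\nu/(1-\delta))$ with logarithmically many monitoring rounds, and up to a constant when rounds are unrestricted. They use neither ciphers nor pseudo-random generators, and give each player exactly the utility of the unmonitored protocol. The optimal absolute overhead therefore decreases as the stream grows.

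## 1 Introduction

In epidemic dissemination, a node that learns of an event passes it to $f$ nodes chosen at random. Forwarding is costly, so a rational node forwards only if omissions can be discovered and punished. Discovery takes communication. A node that receives nothing from $i$ cannot tell whether $i$ cheated, chose other targets, or never had the event.

Vilaça and Rodrigues [1] proved a Folk Theorem that charges players for this communication. Their mediator distributes seeds and keys, and requests reports on a random part of the stream. With the parameters they suggest, the reports take $\Theta(\sqrt\nu\log\nu)$ bits per stage. Their conditions also allow events to be sampled one at a time, which gives $O(\log\nu)$ bits in $\Theta(\nu)$ rounds. Under every choice, some bits are sent in every stage, so the overhead vanishes only relative to the stream.

Other work on gossip characterises when punishments are effective [2, 3], or builds monitoring systems from statistical checks [4] and audited logs [5]. In Game Theory, Awaya and Krishna [6] show that communication can be necessary for cooperation. Sugaya and Wolitzky [7, 8] bound incentives in terms of the precision of exogenous signals, and obtain an essentially square-root limit on convergence to efficiency. Our square root has the same statistical origin. Here, however, the observations of the nodes jointly reveal every omission, and the question is the cost of pooling them. We know of no earlier lower bound on this cost, and of no earlier mechanism whose absolute overhead vanishes as $\nu$ grows.

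**Goal:** We determine, as a function of $\nu$ and $\delta$, the least traffic that must be added to the protocol to make it an equilibrium.

**Challenges:**

*Challenge 1: Arbitrary mechanisms.* Silence and the choice of targets can both carry information. A lower bound must allow for both. It must also analyse a deviation whose runs are impossible under the protocol.

*Challenge 2: Rare audits.* Audits held at random with vanishing probability do not deter a player who drops everything. Large deviations must attract audits, although nobody sees them whole.

*Challenge 3: Exact indifference.* If audits are costly and depend on the traffic, then players will bias their targets to avoid them.

*Challenge 4: Cover-ups.* A player who is hurt by a punishment would conceal the deviation that triggers it.

**Summary of Contributions:** In the model of Section 2, which assumes unforgeable events, positive utility and enough patience give an optimal overhead of $\Theta((1-\delta)^{3/2}/\sqrt\nu)$ bits per stage. The constants depend on the network size, the protocol and the benefit-to-cost ratio. Restricting the number of monitoring rounds to a logarithm costs at most a squared logarithm.

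The lower bound follows from a stronger statement. For $\delta\ge1/2$, every Nash Equilibrium is at statistical distance $\Omega(\sqrt{(1-\delta)/\nu})$ from the unmonitored protocol, whether it adds messages or alters the dissemination. In the matching mechanism, nodes raise alarms with probability proportional to the shortfall they observe. An alarm starts an audit, and the source repays the cost of monitoring with extra copies of events.

**Paper Organisation:** Section 2 gives the model and the results. Section 3 describes the mechanism and Section 4 analyses it. Section 5 proves the lower bound. Section 6 discusses limitations.

## 2 Model

We follow [1], except that monitoring rounds come at the end of a stage and events cannot be forged.

There are $n\ge3$ nodes, joined by synchronous, reliable, private and authenticated channels. One node is the source $s$, which is also the mediator and always obeys its strategy. The others are the *players*. Nodes have perfect recall and independent private coins. We fix a fanout $1\le f\le n-2$ and a maximum delay $\rho\ge2$.

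Each stage has $\nu+\rho-1$ dissemination rounds, followed by finitely many monitoring rounds. The $r$-th event of a stage has age $a$ in round $r+a-1$, and is *live* while $1\le a\le\rho$. In each round, a node may send each other node any live events that it holds, together with a possibly empty bit string of bounded length.

The source holds all events, and a player holds those it received in earlier rounds. Events are thus indivisible tokens, which idealises events signed by the source. In [1], events cannot be guessed, but false ones may be sent.

A *monitoring mechanism* specifies the number of monitoring rounds, the bound on string lengths, and the strategy of the source.

The *bare protocol* $\vec\pi$ is the following profile.

- At age 1, the source sends each event to a uniformly random set of $f$ other nodes.
- A player that first receives an event at age $a<\rho$ *owes* it at age $a+1$. It then sends the event to a uniformly random set of $f$ other nodes. As in [1], this set may include the source.
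- All these sets are independent, bit strings are ignored, and nothing else is sent.

### 2.1 Utility

A player gains $\beta>0$ for each distinct event received and pays $\alpha>0$ for each bit sent. A copy of an event has $\gamma/\alpha\ge1$ bits, and so costs $\gamma$. Let $u_i^t$ be the benefits minus the costs of player $i$ in stage $t\geq 1$. Write

$$H=\frac{\nu}{1-\delta}$$

for the discounted number of events. The *average utility* of $i$ is $H^{-1}\,\mathbb E\sum_t\delta^{t-1}u_i^t$.

Under $\vec\pi$, let $q$ be the probability that a player receives a given event, and $q'\le q$ the probability that it owes that event. The average utility is then

$$\bar u=q\beta-q'\gamma f .$$

This is the value $\bar u(f)$ of [1], where $q'$ is identified with $q$. It is positive whenever $\beta>\gamma f$. Since $f\le n-2$, we have $q<1$.

### 2.2 Notion of Equilibrium

The lower bound concerns Nash Equilibria, and the upper bound concerns Sequential Equilibria (SE) [9]. For the latter, as in [1], we disregard histories in which the source has deviated.

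We use the One-deviation Property [10]: a profile with consistent beliefs is a SE if no player gains, after any private history, by changing only its next action. The property applies to our infinite game because stage utilities are bounded and discounted.

### 2.3 Central Claim

A profile $\vec\sigma$ is *faithful* if its run can be coupled with a run of $\vec\pi$ so that it contains every transmission of the latter. Let $m_t$ be the expected number of additional bits sent in stage $t$ by all nodes, the source included. The *overhead* is

$$M=(1-\delta)\sum_t\delta^{t-1}m_t .$$

For an arbitrary profile $\vec\sigma$, let $d_t$ be the total variation distance between the laws of the first $t$ stages under $\vec\sigma$ and under $\vec\pi$. The *distance* of $\vec\sigma$ is

$$D=(1-\delta)\sum_t\delta^{t-1}d_t .$$

Throughout, asymptotic constants depend only on $n$, $f$, $\rho$ and $\beta/\gamma$.

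**Theorem 2.1.** *Let $\nu\ge1$ and $\delta\in[1/2,1)$. Under every monitoring mechanism, every Nash Equilibrium has $D=\Omega(H^{-1/2})$. If it is faithful, then*

$$M=\Omega\big((1-\delta)^{3/2}\nu^{-1/2}\big).$$

**Theorem 2.2.** *Suppose that $\bar u>0$. There is $\bar\delta<1$, depending only on $n,f,\rho,\beta/\gamma$, such that the following holds for all $\nu\ge1$ and $\delta\in[\bar\delta,1)$. There are two mechanisms, each with a faithful SE that has $D=O(H^{-1/2})$ and gives every player average utility exactly $\bar u$. Moreover:*

1. *the first uses $O(\log H)$ monitoring rounds and has $M=O\big((1-\delta)^{3/2}\nu^{-1/2}\log^2H\big)$;*
2. *the second uses $2^{O(H)}$ monitoring rounds and has $M=O\big((1-\delta)^{3/2}\nu^{-1/2}\big)$.*

The purpose of the second mechanism is to show that Theorem 2.1 is tight up to a constant.

## 3 Monitoring Mechanism

As in review strategies [11], we group stages into *epochs*. An epoch has $L$ stages and $T$ events, where

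$$c_0=\min\Big\{\frac12,\ \frac{\bar u}{4\gamma(f\rho+n)}\Big\},\qquad L=\Big\lfloor\frac{c_0}{1-\delta}\Big\rfloor,\qquad T=\nu L .$$

We choose $\bar\delta$ so that $L$ exceeds a sufficiently large constant, and in particular $L\ge2$. Then $1/2\le\delta^L\le e^{-c_0/2}$ and $T=\Theta(H)$.

The events of an epoch are numbered $1,\dots,T$ in order of introduction. We discount utilities to the start of the current epoch, so an event $e$ of its $t$-th stage has weight $w(e)=\delta^{t-1}$. Let $W=\sum_ew(e)\ge T/2$.

Running the bare protocol in all later epochs is worth $F=\delta^L\bar uH$ to each player. Since $T\le c_0H$,

$$F\ge2\gamma(f\rho+n)T. \tag{1}$$

A player commits an *omission* if, in a round in which it owes an event, it sends that event to fewer than $f$ nodes. Sending additional copies is never an offence. This asymmetry will resolve Challenge 4.

### 3.1 Audits

An audit is an exchange between the mediator and the players at the end of an epoch. It either passes or fails. We need four properties.

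**A1.** If the epoch has no omission and all players send the prescribed messages, then the audit passes.

**A2.** If $i$ committed an omission and the other players send the prescribed messages, then the audit fails with probability at least $1/2$, whatever $i$ sends.

**A3.** The messages of the mediator during the audit do not depend on anything it has received.

**A4.** Each node is prescribed at most $B$ bits. The audit fails if a player sends the mediator more.

The *record* of player $i$ for event $e$ has $k=2(n-1)\rho$ bits. For each other node $j$ and each age, it states whether $i$ sent $e$ to $j$ and whether $j$ sent $e$ to $i$. The refund copies defined below are not recorded. Each bit is known at both ends of its link. A fixed function $\phi:\{0,1\}^k\to\{0,1\}$ of the record indicates an omission on $e$, and $\phi(0)=0$.

**Lemma 3.1.** *Properties A1–A4 can be achieved with $B=O(\log^2T)$ in $O(\log T)$ rounds, and with $B=1$ in $2^{kT}$ rounds.*

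*Proof.* The first audit lets each player prove its own compliance. It uses the arithmetisation that Aaronson and Wigderson [12] apply to set disjointness.

We need the sum-check protocol [13], which gives the following guarantee. Let $g$ be a polynomial in $\ell$ variables over a finite field $\mathbb F$, of degree at most $k$ in each variable. In each of $\ell$ exchanges, the prover sends $k+1$ field elements and the verifier answers with a fresh uniform one. The verifier then evaluates $g$ once, at the point formed by its answers. If $g$ sums to zero over $\{0,1\}^\ell$, the honest prover is always accepted. Otherwise, no prover is accepted with probability above $k\ell/|\mathbb F|$.

Let $\ell=\lceil\log_2T\rceil$, and let $|\mathbb F|$ be a prime between $2k2^\ell$ and $4k2^\ell$. Padded with zeros, the records of $i$ form $k$ functions on $\{0,1\}^\ell$. Let $\tilde x_1,\dots,\tilde x_k$ and $\tilde\phi$ be the multilinear extensions of these functions and of $\phi$, and put

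$$g_i=\tilde\phi(\tilde x_1,\dots,\tilde x_k).$$

This polynomial has degree at most $k$ in each variable. Its sum over the cube is the number of omissions of $i$, which is less than $|\mathbb F|$.

Each player $i$ proves to the mediator that this sum is zero. The mediator completes all exchanges regardless of the replies, and then sends the final point to the other players. It obtains each value $\tilde x_r$ at that point from the *other* end of the corresponding link, or computes the value if it is that end. It can then evaluate $g_i$. The audit passes if all messages are well formed and all proofs are accepted. Properties A1–A4 follow.

In the second audit, there is one round for each of the $2^{kT}$ possible lists of records. Each player sends one bit, in the round that names its list. The mediator rebuilds the records of every player from the other ends of that player's links. The audit passes if each player sent exactly one bit and no rebuilt record shows an omission. ∎

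### 3.2 Strategy

For a player $i$ and a node $j\ne i$, let $X_{ij}(e)$ indicate whether $i$ ever sent $e$ to $j$. Under $\vec\pi$, these variables are independent across events and have mean $\xi=q'f/(n-1)<1$. At the end of an epoch, $j$ computes

$$Z_{ij}=\max_{0\le m\le T}\ \sum_{e>m}w(e)\big(\xi-X_{ij}(e)\big),\qquad a_j=\max_i\frac{Z_{ij}}T\in[0,\xi].$$

The shortfall $Z_{ij}$ is a weighted form of Page's cumulative sum statistic [14]. Auditing poor outcomes more often is also a classical idea [15].

In each epoch, the profile $\vec\sigma$ proceeds as follows. The alarm, the audit and the verdict occupy the monitoring rounds of the last stage of the epoch. All other monitoring rounds are silent.

1. **Dissemination.** All nodes follow $\vec\pi$.
2. **Alarm.** Each player $j$ sends the mediator the bit 1 with probability $a_j$. The mediator ignores any other message.
3. **Audit.** If there is an alarm, the mediator announces an audit to all players and runs it. Otherwise, it does so with probability $\max\{a_s,1/T\}$.
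4. **Verdict.** If the audit fails, the mediator sends *Stop* to all players in the last round. After *Stop*, every node is silent forever.
5. **Refund.** If the audit passes, let $b_i\le B+1$ count the alarm bit and the audit bits that $i$ sent to the mediator. If there is no audit, let $b_i=0$. In the next epoch, the source sends $i$ an extra copy of each event at age $\rho$, independently with probability

$$\lambda_i=\frac{\alpha b_i}{\delta(1-q)\beta W}\le\frac{4\alpha b_i}{(1-q)\beta T}. \tag{2}$$

We have $\lambda_i\le1$ because $\alpha\le\gamma$, $B=O(\log^2T)$ and $T\ge L$ is large. Refund copies arrive at the last age, so nobody can forward them.

A *fault* is an omission, or a failure to send the mediator exactly the prescribed message during an audit. A player is *innocent* if it has committed no fault in the current epoch, and *guilty* otherwise. The steps above define the behaviour of innocent players. That of guilty players is defined in Section 4.2.

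## 4 Analysis

We first study the run of $\vec\sigma$. We then construct beliefs, and finally compare the utilities of complying and deviating.

### 4.1 Correctness

**Lemma 4.1.** *Suppose that, from some point of an epoch on, all nodes other than $i$ disseminate as in $\vec\pi$. Fix their target sets and the refund copies. Then whether and when $i$ first receives each event of the epoch does not depend on the subsequent actions of $i$.*

*Proof.* The other nodes handle each event separately and ignore bit strings when doing so. Player $i$ cannot send an event before first receiving it. ∎

**Lemma 4.2.** *The profile $\vec\sigma$ has the following properties.*

**M1.** *It is faithful, and each epoch is audited with probability at most $n^2/\sqrt T$.*

**M2.** *If an epoch ends without Stop and all nodes follow $\vec\sigma$ afterwards, then the later epochs are worth $F+\delta^{L-1}\alpha b_i$ to player $i$. The average utility of $\vec\sigma$ is $\bar u$.*

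*Proof.* **M1.** Under $\vec\sigma$, all players stay innocent, so every audit passes by A1. The run is therefore a run of $\vec\pi$ with alarms, audits and refunds added.

Taken in decreasing order of $m$, the sums defining $Z_{ij}$ form a centred martingale with final variance at most $T/4$. Doob's $L^2$ inequality gives $\mathbb EZ_{ij}\le\sqrt T$. The probability of an audit is thus at most

$$\frac1T+\sum_{i,j}\frac{\mathbb EZ_{ij}}T\le\frac{n^2}{\sqrt T}.$$

**M2.** A refund copy is useful with probability $1-q$. By (2), the refund for an epoch is worth $\delta^L\lambda_i(1-q)\beta W=\delta^{L-1}\alpha b_i$. This is exactly the discounted cost of the $b_i$ bits.

The monitoring costs of each later epoch therefore cancel against its refund. What remains is $F$ plus the refund already due. The same cancellation from the first epoch gives average utility $\bar u$. ∎

### 4.2 Beliefs

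A *local history* is the part of a history that lies in the current, unfinished epoch, with refund copies erased. The *local view* of $i$ consists of the messages that $i$ sent and received in it. We consider only epochs not preceded by *Stop*.

**Lemma 4.3.** *Every local view of a player $i$ arises in a local history in which the source follows its strategy and all other players are innocent.*

*Proof.* Take a local history that produces the view, and modify it round by round. Keep all of its event transmissions. Whenever a player $j\ne i$ owes an event in the modified history, make $j$ also send it to $f$ nodes outside $\{i,j\}$. This is possible because $f\le n-2$. The sets of events held only grow, so the original transmissions remain feasible.

Keep all bit strings, except that players other than $i$ now send the mediator the prescribed audit messages. These players are then innocent, and the view of $i$ is unchanged.

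It remains to check that the moves of the source keep positive probability. Its dissemination ignores what it receives. The alarms are unchanged and $0<\max\{a_s,1/T\}<1$, so its decision on whether to audit remains possible. By A3, so do its audit messages. ∎

For now, let guilty players follow any rule that depends only on their local view. Let $N$ exceed the total number of moves in an epoch. Define a completely mixed profile $\vec\sigma^\varepsilon$ as follows. Add $\varepsilon^N$ to the probability of each fault of an innocent player, add $\varepsilon$ to the probability of every other action of a player, and normalise.

The posteriors under $\vec\sigma^\varepsilon$ are bounded rational functions of $\varepsilon$. They therefore converge as $\varepsilon\to0$, to a consistent belief system $\mu$.

**Lemma 4.4.** *Before Stop, under $\mu$, each player is certain that all other players are innocent. Its belief about the local history depends only on its local view, and not on the rule followed by guilty players.*

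*Proof.* The probability of a history is the product of two factors. One is the probability of the local history. The other covers the earlier epochs and the refund copies. Hence the posterior of $i$ over local histories depends only on its local view. The probabilities of its own actions cancel from this posterior, so we leave them out.

A local history in which another player is guilty then has weight $O(\varepsilon^N)$. By Lemma 4.3, the same view arises in a local history where no other player is guilty. That history has weight at least a positive multiple of $\varepsilon^{N-1}$. Only histories of this second kind survive in the limit, and their weights do not involve the rule for guilty players. ∎

By Lemmas 4.1 and 4.4, player $i$ believes that it cannot change its benefits in the current epoch. By M2, it therefore maximises the expectation of

$$J_i=\mathbf 1[\text{no Stop}]\,\big(F+\delta^{L-1}\alpha b_i\big)-(\text{its remaining discounted costs in the epoch}).$$

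We now complete $\vec\sigma$ by backward induction on the rounds of an epoch. At each local view at which $i$ is guilty, it takes an action that maximises $\mathbb EJ_i$, given $\mu$ and its later behaviour. Guilt lasts until the end of the epoch, so Lemma 4.4 shows that this definition is not circular. Completing a profile by best responses after deviations that others cannot detect is a standard device [16].

### 4.3 Utility Analysis

**Lemma 4.5.** *An innocent player $i$ does not gain by changing its next action.*

*Proof.* By Lemma 4.4, we may assume that the other players are innocent. They remain so.

**Case 1: the action is not a fault.** Then $i$ also remains innocent, and by A1 there is no *Stop*. Its alarm and audit bits are refunded exactly, so it is indifferent to alarms and audits. By Lemma 4.1, the events that it will owe do not depend on the action.

The action must include at least $f$ copies of each event now owed. Every prescribed action sends exactly that many, and has no other unrefunded cost. All prescribed actions thus have the same value, and no action in this case is better.

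**Case 2: the action is a fault during an audit.** Complying yields $F$ plus the refund of the bits already sent. No continuation yields more, because further bits are at best refunded.

**Case 3: the action is an omission.** Let $m$ be the number of events of the epoch introduced up to and including the current round. At most $\rho$ of them are live, so forwarding them as prescribed costs at most $\gamma f\rho$. Forwarding an event $e>m$ as prescribed has expected cost $\gamma fq'w(e)=\gamma(n-1)\xi w(e)$. Complying therefore gives

$$\mathbb EJ_i\ge F-\gamma f\rho-\gamma\sum_{j\ne i}\sum_{e>m}w(e)\,\xi .$$

Now consider the omission, followed by any behaviour of $i$ in the rest of the epoch. Let $A$ be the resulting probability of an audit. No refundable bit has been sent yet in this epoch, so the refund can at best offset future costs. By A2,

$$\mathbb EJ_i\le F\Big(1-\frac A2\Big)-\gamma\sum_{j\ne i}\mathbb E\sum_{e>m}w(e)X_{ij}(e).$$

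The gain from deviating is thus at most

$$\gamma f\rho+\gamma\sum_{j\ne i}\mathbb EZ_{ij}-\frac{FA}2,$$

where the expectations refer to the deviation. Steps 2 and 3 give $A\ge1/T$, and $A\ge\mathbb EZ_{ij}/T$ for every node $j\ne i$. Hence the gain is at most

$$A\Big(\gamma(f\rho+n)T-\frac F2\Big),$$

which is not positive by (1). ∎

### 4.4 Main Result

*Proof of Theorem 2.2.* Innocent players have no profitable one-step deviation by Lemma 4.5, and guilty players have none by construction. After *Stop*, no event is ever sent, so silence is optimal. By the One-deviation Property, $(\vec\sigma,\mu)$ is a SE. By Lemma 4.2, it is faithful and yields $\bar u$.

Let $p=n^2/\sqrt T=O(H^{-1/2})$. The run agrees with a run of $\vec\pi$ until the monitoring rounds that close the first audited epoch. Hence $d_t\le p\lfloor t/L\rfloor$, and

$$D\le p\sum_{b\ge1}\delta^{bL-1}=O(p).$$

An audited epoch causes $O(B)$ bits of alarms, announcements and audit messages. By (2), the refund to $i$ has expected size

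$$\lambda_iT\,\frac\gamma\alpha\le\frac{4\gamma b_i}{(1-q)\beta}=O(B)$$

bits. None of this traffic precedes the last stage of the epoch. Therefore

$$M\le(1-\delta)\sum_{b\ge1}\delta^{bL-1}\,O(pB)=O\big((1-\delta)H^{-1/2}B\big).$$

The two audits of Lemma 3.1 give the two mechanisms. ∎

## 5 Lower Bound

We first construct a deviation that saves $\Omega(\sqrt H)$ copies while making no view of another node more than three times as likely. We then show that a profile close to $\vec\pi$ can hardly react to this deviation.

Let $L_0=\lceil1/(1-\delta)\rceil$ and $T_0=\nu L_0\in[H,2H]$. Since $\delta\ge1/2$, we have $\delta^{L_0-1}\ge1/4$ and $\delta^{L_0}\le1/e$.

### 5.1 Deviation

Fix two players $i\ne j$. An event of the first $L_0$ stages is an *opportunity* if:

- $i$ owes it;
- the target set drawn by $i$ contains exactly one of $j$ and $s$; and
- either $\rho=2$, or $j$ is among the nodes from which $i$ first received it.

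Under $\vec\pi$, each of these events is an opportunity with a probability $p_0>0$ that depends only on $n,f,\rho$. For $\rho\ge3$, the source may choose $j$ but not $i$, and $j$ may then choose $i$. For $\rho=2$, the source may choose $i$. In both cases $i$ may draw a suitable set, since $1\le f\le n-2$.

Let $\theta=\sqrt{p_0/(8T_0)}<1/2$. The strategy $\pi_i'$ follows $\pi_i$, and keeps a number $\psi$ that starts at 1. It handles opportunities in order of occurrence, breaking ties by order of introduction. At each opportunity met while $\psi<2$, it does the following.

1. If the target set contains $j$, it withholds the copy to $j$ with probability $\theta$.
2. It multiplies $\psi$ by $1-\theta$ if a copy goes to $j$, and by $1+\theta$ otherwise.

Thus $\psi<3$ at all times. Let $Q$ and $Q'$ be the laws of the runs of $\vec\pi$ and $(\pi_i',\vec\pi_{-i})$, and let $S$ be the number of copies withheld.

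**Lemma 5.1.** *The following properties hold.*

**D1.** *The two runs can be coupled so that they differ only in the withheld copies.*

**D2.** *Each private history of a node other than $i$ is at most three times as likely under $Q'$ as under $Q$.*

**D3.** *$\mathbb E_{Q'}S=\Omega(\sqrt{T_0})$ and $\mathbb E_{Q'}S^2=O(T_0)$.*

*Proof.* **D1.** Use the same target sets in both runs. At an opportunity, the copy to $j$ or $s$ causes no further transmission. Indeed, the source never reacts to a copy, and $j$ either already has the event or receives it at the last age.

**D2.** By D1, only the view of $j$ needs attention. Let $\mathcal F$ be the run with the fate of this copy (sent to $j$, sent to $s$, or withheld) erased at every opportunity. It has the same law under $Q$ and $Q'$. Let $x_r$ indicate whether $j$ receives the copy at the $r$-th opportunity.

Exchanging $j$ and $s$ in the target set of an opportunity preserves both $\mathcal F$ and the probability under $Q$. So, given $\mathcal F$, the $x_r$ are independent fair bits under $Q$.

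Under $Q'$, condition on $\mathcal F$ and the earlier bits. Then $x_r=1$ has probability $(1-\theta)/2$ while $\psi<2$, and probability $1/2$ afterwards. The likelihood ratio of $(\mathcal F,x)$ is therefore the final value of $\psi$, which is below 3. The view of $j$ is the same function of $(\mathcal F,x)$ in both runs, which proves D2.

**D3.** Regard the final value $\psi$ as a function of $x$. Then $\mathbb E_Q\psi=1$ and $\mathbb E_Q\psi^2\le(1+\theta^2)^{T_0}\le e^{p_0/8}$. Since $y\le2(y-1)^2$ for $y\ge2$,

$$Q'(\psi\ge2)=\mathbb E_Q\big[\psi\,\mathbf 1[\psi\ge2]\big]\le2(e^{p_0/8}-1)\le p_0/2 .$$

Under $Q'$, the expected number of opportunities met while $\psi<2$ is thus at least $p_0T_0/2$. Each leads to a withheld copy with probability $\theta/2$. Hence $\mathbb E_{Q'}S\ge\theta p_0T_0/4$.

Finally, $S$ is dominated by a binomial variable with parameters $T_0$ and $\theta$. So $\mathbb E_{Q'}S^2\le\theta T_0+\theta^2T_0^2=O(T_0)$. ∎

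### 5.2 Reaction to the Deviation

For laws $P,Q$ on a finite set, the squared Hellinger distance is

$$\eta(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}=\frac12\sum_z\Big(\sqrt{P(z)}-\sqrt{Q(z)}\Big)^2 .$$

It is at most the total variation distance. Write $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$ and apply Cauchy–Schwarz. For every function $Y$, this gives

$$|\mathbb E_PY-\mathbb E_QY|\le2\eta(P,Q)\max|Y|+2\sqrt{2\eta(P,Q)\,\mathbb E_QY^2}. \tag{3}$$

The next lemma splits $\eta$ into the contributions of individual moves. Inequalities of this kind are known from the theory of Hellinger processes [17] and from sequential estimation [18]. Appendix A proves the form that we need.

**Lemma 5.2.** *Let $P$ and $Q$ be laws on the leaves of a finite tree, generated by transition probabilities $P(\cdot|h)$ and $Q(\cdot|h)$ at its inner vertices $h$. Let $K(z)$ be the sum of $\eta(P(\cdot|h),Q(\cdot|h))$ over the inner vertices on the path to $z$. Then*

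$$\tfrac14\,\mathbb E_Q\min\{1,K\}\le\eta(P,Q)\le8\,\mathbb E_Q\min\{1,K\}.$$

Now fix any mechanism and any profile $\vec\sigma$. Let $P$ and $P'$ be the laws of the runs of $\vec\sigma$ and $(\pi_i',\vec\sigma_{-i})$. Let $\eta_t$ and $\eta_t'$ denote $\eta(P,Q)$ and $\eta(P',Q')$ for the first $t$ stages.

**Lemma 5.3.** *For every $t$, we have $\eta_t'\le96n\,\eta_t$.*

*Proof.* Represent the first $t$ stages as a tree, listing the simultaneous moves of each round in a fixed order. When node $v$ moves, its transition probabilities depend only on its private history.

For the pair $(P,Q)$, we can therefore write $K=\sum_vK_v$, where $K_v\ge0$ is a function of the private history of $v$. For the pair $(P',Q')$, the corresponding sum is $\sum_{v\ne i}K_v$, with the same functions $K_v$. This is because $i$ now uses the same strategy on both sides, and the other strategies are unchanged. By Lemma 5.2 and D2,

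$$\eta_t'\le8\sum_{v\ne i}\mathbb E_{Q'}\min\{1,K_v\}\le24\sum_{v\ne i}\mathbb E_Q\min\{1,K_v\}\le24n\,\mathbb E_Q\min\{1,K\}\le96n\,\eta_t .\qquad∎$$

### 5.3 Main Result

*Proof of Theorem 2.1.* Let $\vec\sigma$ be a Nash Equilibrium, and scale utilities so that $\gamma=1$. Split time into blocks of $L_0$ stages. Block $b\ge1$ has weight $\omega_b=\delta^{(b-1)L_0}$, and $\sum_b\omega_b<2$. Define

$$Y_b=\sum_{r=1}^{L_0}\delta^{r-1}\Big(\max\big\{u_i^{(b-1)L_0+r},\,-f\nu\big\}-\nu\bar u\Big).$$

Then $|Y_b|=O(T_0)$. Under $Q$, $Q'$ and $P'$, player $i$ sends at most $f\nu$ copies per stage and no bit strings, so the truncation has no effect. Under $P$, it can only increase the utility. Since the deviation to $\pi_i'$ is not profitable,

$$\sum_b\omega_b\,\mathbb E_{P'}Y_b\le\sum_b\omega_b\,\mathbb E_PY_b . \tag{4}$$

Under $Q$, each $Y_b$ is a sum of $T_0$ independent, bounded, centred terms, one per event. Hence $\mathbb E_QY_b^2=O(T_0)$. In the coupling of D1, the deviation increases $Y_1$ by an amount between $S/4$ and $S$, and changes no other block. By D3, we get $\mathbb E_{Q'}Y_b^2=O(T_0)$ and

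$$\sum_b\omega_b\big(\mathbb E_{Q'}Y_b-\mathbb E_QY_b\big)=\Omega(\sqrt{T_0}). \tag{5}$$

By (4), the left side of (5) is at most

$$\sum_b\omega_b\Big(|\mathbb E_PY_b-\mathbb E_QY_b|+|\mathbb E_{P'}Y_b-\mathbb E_{Q'}Y_b|\Big).$$

Apply (3) to both differences, using $\eta_t\le d_t$ and Lemma 5.3. Put $\bar d=\sum_b\omega_bd_{bL_0}$. By Cauchy–Schwarz,

$$\sqrt{T_0}=O\Big(\sum_b\omega_b\big(T_0d_{bL_0}+\sqrt{T_0d_{bL_0}}\big)\Big)=O\Big(T_0\bar d+\sqrt{T_0\bar d}\Big).$$

Whichever of the last two terms is larger, it follows that $\bar d=\Omega(T_0^{-1/2})$.

The sequence $d_t$ is nondecreasing. Grouping the stages $bL_0,\dots,(b+1)L_0-1$ gives

$$D\ge\sum_b\delta^{bL_0-1}(1-\delta^{L_0})\,d_{bL_0}\ge\frac{1-1/e}4\,\bar d=\Omega(H^{-1/2}).$$

If $\vec\sigma$ is faithful, the coupled runs differ only when at least one additional bit is sent. Hence $d_t\le m_1+\dots+m_t$. Exchanging the order of summation gives $D\le M/(1-\delta)$, which proves the bound on $M$. ∎

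## 6 Discussion

The exponent reflects a balance. Among $H$ events, a player can hide about $\sqrt H$ omissions in the random fluctuations of a link. The largest available punishment is of order $H$, so audits must occur with probability about $1/\sqrt H$. Larger deviations show in the traffic that nodes already receive, and the audits they provoke cost nothing in equilibrium.

The results have several limitations.

- The bounds are tight in $\nu$ and $\delta$ only. We have not determined the dependence on $n$, and flooding ($f=n-1$) is excluded.
- The lower bound counts the mediator's bits and allows no free shared randomness. An equilibrium that replaces the epidemic protocol by another one is subject to the bound on $D$, but not necessarily to the bound on $M$.
- Our punishment is collective and permanent, unlike that of [1], so the mechanism relies on reliable channels and on the absence of malicious nodes.
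- Players raise alarms out of indifference, and we do not claim that the behaviour of guilty players is efficiently computable.

Two questions remain open. One is whether the logarithmic factor can be removed entirely with polynomially many monitoring rounds. The other is whether the same overhead is attainable when the source may not send refunds.

## Appendix A: Proof of Lemma 5.2

Below, $h$ ranges over inner vertices and $z$ over leaves, and $\prec$ denotes proper ancestry. Extend $P$ and $Q$ to all vertices as the probabilities of reaching them. Put

$$\eta=\eta(P,Q),\qquad\kappa(h)=\eta(P(\cdot|h),Q(\cdot|h)),\qquad G=\sqrt{PQ},\qquad\Delta=P+Q-2G .$$

The children of $h$ have total $G$-mass $(1-\kappa(h))G(h)$. Telescoping, and using the additivity of $P$ and $Q$, we obtain

$$\eta=\sum_hG(h)\kappa(h),\qquad\sum_{z\succ h}G(z)\le G(h),\qquad\Delta(h)\le\sum_{z\succ h}\Delta(z). \tag{6}$$

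Also, $\sum_z\Delta(z)=2\eta$.

**First inequality.** Since $Q\le2G+\Delta$, (6) gives

$$\mathbb E_Q\min\{1,K\}\le2\sum_zG(z)K(z)+2\eta\le2\sum_hG(h)\kappa(h)+2\eta=4\eta .$$

**Second inequality.** Define recursively

$$\kappa^*(h)=\min\Big\{\kappa(h),\ 1-\sum_{h'\prec h}\kappa^*(h')\Big\},$$

so that $\sum_{h\prec z}\kappa^*(h)=\min\{1,K(z)\}$. For any vertex $y$, let $\Lambda(y)=\prod_{h\prec y}(1-\kappa(h))$.

Let $R$ be the law with transition probabilities $\sqrt{P(\cdot|h)Q(\cdot|h)}/(1-\kappa(h))$, chosen arbitrarily where $\kappa(h)=1$. Then $G=R\Lambda$, and so $\mathbb E_R[1-\Lambda(z)]=\eta$.

If $\kappa^*(h)>0$, then $\kappa^*=\kappa$ at all proper ancestors of $h$. Hence, for each leaf $z$,

$$\sum_{h\prec z}\Lambda(h)\kappa^*(h)=1-\prod_{h\prec z}(1-\kappa^*(h))\ge\Big(1-\frac1e\Big)\min\{1,K(z)\}\ge\frac58\big(1-\Lambda(z)\big).$$

Taking expectations under $R$ gives $\frac58\eta\le\sum_hG(h)\kappa^*(h)$.

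Now $G=Q+\sqrt Q(\sqrt P-\sqrt Q)\le3Q+\Delta/8$. Together with (6), this yields

$$\frac58\eta\le3\,\mathbb E_Q\min\{1,K\}+\frac18\sum_z\Delta(z)\min\{1,K(z)\}\le3\,\mathbb E_Q\min\{1,K\}+\frac\eta4 .$$

Rearranging gives $\eta\le8\,\mathbb E_Q\min\{1,K\}$. ∎
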